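# On the Cost of Self-Synchronization in Direct Shaping Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we ask how much cell wear it costs to make an adaptive shaping code recover from read errors. The direct shaping code for SLC flash memory learns its dictionary from the data, and errors can leave its decoder with a wrong dictionary forever. We consider all rate-1, zero-delay, lossless codes on $m$-bit words, with an i.i.d. source of unknown distribution and a binary symmetric read channel. For $m\ge2$, we construct a code that announces its dictionary through the order of equal-cost codewords. For every source outside an explicit null set and every crossover probability below $1/2$, its expected total excess cost over the best fixed dictionary and its expected total number of propagated errors are both bounded. No redundancy or protected prefix is used. For each remaining non-uniform source, a code that keeps propagated errors bounded for all relabelings of the source needs excess cost of order $\ln n$ on $n$ words, and this order suffices. Finally, for $m=1$ and a given upper bound on the noise, we determine the trade-off between excess cost and error propagation, including the exact coefficient of $\ln n$.

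## I. Introduction

A flash memory cell wears faster when it is programmed than when it is left erased. A *shaping code* extends the life of the device by storing sequences with few programmed cells. Endurance codes [1] do this for uniform data by adding redundancy. For structured data it can be done at rate 1, and the minimum average cost was determined in [2].

Two works are the starting point of this paper. Sharon et al. [3] introduced the *direct shaping code*, which ranks the $m$-bit data words by their counts so far and gives the cheapest codewords to the most frequent words. Liu and Siegel [4] showed that its average cost converges to that of the best fixed dictionary. They also observed that read errors corrupt the decoder's counts, and they bounded the probability of a later tie between counts, which can start error propagation. Their analysis assumes that an initial block is decoded correctly and that the noise is too weak to reorder the codeword probabilities. They suggest protecting the initial block with an error correction code.

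This leaves open whether a code with no redundancy can both learn its dictionary and repair the decoder's copy of it. The difficulty is that every sequence is a valid encoding. The decoder cannot know that errors occurred, and must run the same rule in either case.

Several ideas that we use have precedents. The closest is due to Lonardi, Szpankowski, and Ward [5], who embed parity bits in the choice among equally good LZ'77 pointers. That choice comes from redundancy in the code, whereas our code is a bijection and its signal is statistical. Our lower bound combines a change of channel, as in Haroutunian [6], with a sequential coupling, as in Marton [7]. Its form recalls the regret bound of Lai and Robbins [8] and the capacity per unit cost of Verdú [9]. Our construction for $m=1$ uses a rarely needed correction phase, an idea from feedback coding [10], [11]. Weinberger and Zamir [12] study the regret of backward-adaptive lossy compression, where the decoder receives the encoder's output without errors.

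In Section II we define the codes and divide the sources into *flexible* and *rigid* ones. For $m\ge 2$, almost every source is flexible. In Section III we construct one code with bounded excess cost and bounded error propagation for all flexible sources. In Section IV we prove that for non-uniform rigid sources the necessary excess cost has order $\ln n$. We also show that, at low noise, delay does not remove this cost for the non-uniform sources on which direct shaping is optimal. In Section V we find the exact trade-off for $m=1$.

## II. Adaptive Dictionary Codes for SLC Flash

### A. Encoder and Decoder

Let $\mathcal A=\{0,1\}^m$. The cost $c(y)$ of a codeword $y\in\mathcal A$ is its number of zeros. The *output list* is a fixed ordering of $\mathcal A$ by non-decreasing cost, and a *cost class* is the set of codewords of one cost. A *dictionary* is a permutation of $\mathcal A$.

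The data words $X_1,X_2,\ldots$ are i.i.d. with distribution $P$. The stored words $Y_t$ are read as $Z_t$ through a binary symmetric channel with crossover probability $\rho\in(0,1/2)$. We write $W$ for the resulting channel on $\mathcal A$, and $SW$ for its output distribution when the input distribution is $S$. The matrix $W$ is symmetric, with eigenvalues $(1-2\rho)^k$, $0\le k\le m$. In particular, it is invertible.

An *adaptive dictionary code* is a sequence of maps $F_t$ from $\mathcal A^{t-1}$ to dictionaries. The encoder and decoder are

$$
D_t=F_t(Y_1^{t-1}),\quad Y_t=D_t(X_t),\qquad\qquad \hat D_t=F_t(Z_1^{t-1}),\quad \hat X_t=\hat D_t^{-1}(Z_t).
$$

Every code that maps $X_1^t$ to $Y_1^t$ injectively for all $t$ has this form, including the direct shaping code. Since the encoder is a bijection, this is the only decoder that is always correct in the absence of errors.

### B. Excess Cost and Propagated Errors

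Write $DP$ for the distribution of $D(X_1)$, and call it a *relabeling* of $P$. Let $c(S)=\sum_yS(y)c(y)$ and $c^*=\min_Dc(DP)$, and put $\Delta(S)=c(S)-c^*$. A dictionary is *optimal* if $\Delta(DP)=0$. The *excess cost* and the expected number of *propagated errors* are

$$
R_n(P)=\sum_{t=1}^n\mathbb E\,\Delta(D_tP),\qquad
G_n(P)=\sum_{t=1}^n\Pr\{Z_t=Y_t,\ \hat X_t\ne X_t\}.
$$

Both are totals over $n$ words. The expected number of wrong data words is at most $G_n(P)$ plus the expected number of misread words.

Call a distribution $S$ *sorted* if $c(u)<c(v)$ implies $S(u)\ge S(v)$. A dictionary $D$ is optimal exactly when $DP$ is sorted. All sorted relabelings of $P$ put the same multiset of probabilities on each cost class.

We call $P$ *rigid* if its sorted relabelings are constant on every cost class. In that case there is only one, denoted $Q$. Otherwise $P$ is *flexible*. For $m=1$ every source is rigid. For $m\ge2$ every source with distinct probabilities is flexible.

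We write $\|\cdot\|$ for the maximum norm and $\mathrm{KL}$ for divergence in nats. The letters $C$ and $\alpha$ denote positive constants that do not depend on time. All concentration bounds are instances of Hoeffding's inequality.

## III. Self-Synchronizing Codes for Flexible Sources

### A. Encoder and Decoder

Let $m\ge2$. Permuting codewords within cost classes does not change the cost, but it can change the stored statistics. We use this freedom for two purposes: to announce the dictionary and to detect noise.

Let $\sigma$ be a permutation that acts as a single cycle on each cost class. Then $\sigma S=S$ if and only if $S$ is constant on every class. Let $\mathcal T$ be the set of transpositions of equal-cost neighbors in the output list. Give each dictionary $E$ a distinct label $b(E)\in\{0,1\}^B$, where $B=\lceil\log_2(2^m)!\rceil$.

Time is divided into epochs. Epoch $j$ has a *base dictionary* $E_j$, with $E_1$ the identity. It consists of $K=2+|\mathcal T|+B$ segments of $2^j$ data words each.

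- For each $\tau\in\{\mathrm{id},\sigma\}\cup\mathcal T$, a *reference segment* is encoded with $\tau E_j$. (The segments for $\sigma$ and for $\mathcal T$ are kept separate even when $\sigma\in\mathcal T$.)
- For $i=1,\ldots,B$, the $i$th *label segment* is encoded with $\sigma^{b_i(E_j)}E_j$.

At the end of the epoch, the encoder applies Algorithm 1 to $E_j$ and the stored words, and obtains $E_{j+1}$. The decoder applies it to its own copy $\hat E_j$ and the read words, and obtains $\hat E_{j+1}$.

**Algorithm 1** (Updating the base dictionary)

*Input:* a dictionary $E$, the empirical distributions $T_\tau$ of the reference segments and $T^{(i)}$ of the label segments, and the tolerance $\eta=\eta_j=2^{-j/4}$.

1. *Read the label.* If $\|T_\sigma-T_{\mathrm{id}}\|>2\eta$, set $b_i=1$ when $T^{(i)}$ is closer to $T_\sigma$ than to $T_{\mathrm{id}}$, and $b_i=0$ otherwise. If $b$ is then the label of a dictionary, replace $E$ by that dictionary.
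2. *Test for noise.* If $\|T_\tau-\tau T_{\mathrm{id}}\|>2\eta$ for some $\tau\in\mathcal T$, output $E$ and stop.
3. *Sort.* If $T_{\mathrm{id}}(u)\ge T_{\mathrm{id}}(v)-2\eta$ whenever $c(u)<c(v)$, output $E$. Otherwise output $\pi E$, where $\pi$ is the lexicographically first permutation for which $\pi T_{\mathrm{id}}$ is sorted.

This is an adaptive dictionary code, and it does not depend on $P$ or $\rho$.

**Example 1.** Let $m=2$, and suppose $E_jP$ gives probabilities $0.4,0.3,0.2,0.1$ to $11,10,01,00$. Here $\sigma$ exchanges $10$ and $01$, and every segment has average cost $0.7$ per word. After the channel, the probability of $10$ exceeds that of $01$ by $\pm0.1(1-2\rho)$. In a label segment, the sign reveals one of the five bits of $b(E_j)$. $\square$

**Example 2.** Let $m=3$, and let $S$ be uniform on $\{111,011,101\}$. Then $S$ is sorted. The word $110$ is at distances $1,2,2$ from these three words, while the costlier word $001$ is at distances $2,1,1$. Hence $SW(001)>SW(110)$ for every $\rho\in(0,1/2)$. A decoder that sorted the read frequencies would discard a correct dictionary. Step 2 prevents this. $\square$

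### B. Error Propagation Analysis

We first show that noise either preserves the order or can be detected.

**Lemma 1.** *Let $S$ be sorted, with $\sigma S\neq S$. If $m=2$, then $SW$ is sorted. If $m\ge3$, then $(\tau S)W\ne\tau(SW)$ for some $\tau\in\mathcal T$.*

*Proof.* For $m=2$, being sorted means being non-decreasing in each of the two bits. The difference $SW(1,a)-SW(0,a)$ is $1-2\rho$ times a weighted average of the differences $S(1,a')-S(0,a')$, so it is non-negative. The same holds for the second bit.

For $m\ge3$, choose $\tau=(u\ v)\in\mathcal T$ with $S(u)\ne S(v)$. The vector $\tau(SW)-SW$ vanishes outside $\{u,v\}$, whereas

$$
(\tau S)W-SW=\big(S(v)-S(u)\big)\big(W(\cdot|u)-W(\cdot|v)\big).
$$

The Hamming distance between $u$ and $v$ is even. If it is 2, obtain $z$ from $u$ by flipping a bit in which $u$ and $v$ agree. If it is at least 4, flip any bit of $u$. In both cases $z$ is at distance 1 from $u$ and at least 3 from $v$. Thus $z\notin\{u,v\}$ and $W(z|u)>W(z|v)$, so the two vectors differ at $z$. $\blacksquare$

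Call epoch $j$ *good* if two conditions hold in each segment:

- the empirical distribution of the data is within $\eta_j/2$ of $P$;
- the empirical distribution of the read words is within $\eta_j/2$ of $TW$, where $T$ is that of the stored words.

Since $W$ is doubly stochastic, it does not increase the maximum norm. So in a good epoch, a segment encoded with $D$ has stored frequencies within $\eta_j$ of $DP$ and read frequencies within $\eta_j$ of $(DP)W$. Moreover,

$$
\Pr\{\text{epoch }j\text{ is not good}\}\le 4K2^m\exp(-2^{j/2-1}).\tag{1}
$$

Choose $j_0=j_0(P,\rho)$ so that each of the finitely many numbers

$$
|S(u)-S(v)|,\qquad\|(\sigma S)W-SW\|,\qquad\|(\tau S)W-\tau(SW)\|
$$

is either zero or greater than $4\eta_{j_0}$. Here $S$ ranges over the relabelings of $P$, $u$ and $v$ over $\mathcal A$, and $\tau$ over $\mathcal T$.

**Lemma 2.** *Let $P$ be flexible, and let epoch $j\ge j_0$ be good. Then $E_{j+1}$ is optimal. If $E_j$ is optimal, then $\hat E_{j+1}=E_{j+1}=E_j$, whatever the value of $\hat E_j$.*

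*Proof.* Put $S=E_jP$ and $\eta=\eta_j$. Consider the encoder first.

If $\sigma S=S$, then $\|T_\sigma-T_{\mathrm{id}}\|\le2\eta$ and Step 1 does nothing. Otherwise $\|\sigma S-S\|>4\eta$, so the label is read. Each $T^{(i)}$ is within $2\eta$ of the correct reference and more than $2\eta$ from the other. In either case $E=E_j$ after Step 1.

Step 2 does not stop the algorithm, because $T_\tau$ and $\tau T_{\mathrm{id}}$ are both within $\eta$ of $\tau S$.

If $S$ is sorted, Step 3 outputs $E_j$. If not, some inequality in the definition of sortedness fails by more than $4\eta$, and Step 3 outputs $\pi E_j$. Since $\pi T_{\mathrm{id}}$ is sorted, $\pi S(u)\ge\pi S(v)-2\eta$ whenever $c(u)<c(v)$. By the choice of $j_0$, $\pi S$ is sorted.

Now suppose that $S$ is sorted, and consider the decoder. Flexibility gives $\sigma S\ne S$. Since $W$ is invertible, $\|(\sigma S)W-SW\|>4\eta$. The argument above shows that Step 1 replaces $\hat E_j$ by $E_j$.

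If $m\ge3$, Lemma 1 gives a $\tau$ with $\|(\tau S)W-\tau(SW)\|>4\eta$, so Step 2 outputs $E_j$. If $m=2$, then $T_{\mathrm{id}}$ is within $\eta$ of the sorted distribution $SW$, so Step 2 or Step 3 outputs $E_j$. $\blacksquare$

**Theorem 3.** *Let $m\ge2$. For every flexible $P$ and every $\rho\in(0,1/2)$, there are constants $C$ and $\alpha$ such that the code above satisfies*

$$
\Pr\{D_t\text{ is not optimal, or }\hat D_t\ne D_t\}\le Ce^{-\alpha\sqrt t}.
$$

*Consequently $\sup_nR_n(P)<\infty$ and $\sup_nG_n(P)<\infty$.*

*Proof.* Let $t$ lie in epoch $j\ge j_0+2$, and suppose epochs $j-2$ and $j-1$ are good. By Lemma 2, $E_{j-1}$ is optimal and $\hat E_j=E_j=E_{j-1}$. Hence $\hat D_t=D_t$. This dictionary is optimal because $\sigma$ and the members of $\mathcal T$ preserve cost.

The bound now follows from (1) and $t\le K2^{j+1}$. It is summable in $t$, and $\Delta\le m$, which gives the last claim. $\blacksquare$

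**Remark 1.** Lemma 2 is deterministic, so independence of the data is not essential. Take any data sequence in which each word $x$ occurs $nP(x)+o(n^{3/4})$ times among the first $n$, with $P$ flexible. Then almost surely all late epochs are good, and only finitely many errors are propagated. The lemma also shows that any finite burst of errors is eventually forgotten. $\square$

## IV. Lower Bounds for Rigid Sources

### A. Distinguishing Two Stored Sequences

For a channel $V$ on $\mathcal A$, let $\mathrm{KL}(V\|W|S)=\sum_yS(y)\mathrm{KL}(V(\cdot|y)\|W(\cdot|y))$. Define

$$
\Phi(S,S')=\min_{V,V':\ SV=S'V'}\ \max\{\mathrm{KL}(V\|W|S),\ \mathrm{KL}(V'\|W|S')\}.
$$

This measures how atypical the noise must be for $S$ and $S'$ to look alike. We have $\Phi(S,S)=0$. For $S\ne S'$, we have $0<\Phi(S,S')\le\ln(1/w)$, where $w=\rho^m$ is the least entry of $W$. Positivity holds because $W$ is invertible.

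**Lemma 4.** *Let $Y_1^n$ and $Y_1'^n$ be random sequences, read through $W$ as $Z_1^n$ and $Z_1'^n$. Let $S_t$ and $S_t'$ be the conditional distributions of $Y_t$ and $Y_t'$ given their respective pasts. Suppose $f\ge0$ satisfies $\Phi(S,S')\le f(S)+f(S')$ for all possible values $S$ of $S_t$ and $S'$ of $S'_t$. Put*

$$
\bar f=\sum_{t=1}^n\big(\mathbb Ef(S_t)+\mathbb Ef(S'_t)\big).
$$

*Then, with $C$ depending only on $m$ and $\rho$, every set $\mathcal B\subseteq\mathcal A^n$ satisfies*

$$
\Pr\{Z_1^n\in\mathcal B\}+\Pr\{Z_1'^n\notin\mathcal B\}\ge\exp\Big(-\bar f-C\sqrt{\bar f+1}\Big).
$$

*Proof.* See Appendix A. $\blacksquare$

### B. Excess Cost of Adaptive Dictionary Codes

For a non-uniform rigid source $P$, define

$$
\kappa=\min_{S\ne S'}\frac{\Delta(S)+\Delta(S')}{\Phi(S,S')},
$$

where $S$ and $S'$ range over the relabelings of $P$. Only $Q$ has $\Delta=0$, so $\kappa>0$.

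**Theorem 5.** *Let $P$ be rigid, let $P'\ne P$ be a relabeling of it, and let $\rho\in(0,1/2)$. For any adaptive dictionary code, put $R=R_n(P)+R_n(P')$ and $G=G_n(P)+G_n(P')$. Then, with $C$ depending only on $P$ and $\rho$,*

$$
G+R\ \ge\ n\exp\Big(-R/\kappa-C\sqrt{R+1}\Big).\tag{2}
$$

*In particular, if $G\le n^{\gamma+o(1)}$ with $0\le\gamma<1$, then $\liminf_n R/\ln n\ge(1-\gamma)\kappa$.*

*Proof.* Let $r_t,g_t$ be the $t$th terms of $R_n(P),G_n(P)$, and let $r'_t,g'_t$ be those for $P'$. The values of $\Delta$ on relabelings other than $Q$ are bounded away from zero. Hence, under $P$, we have $\Pr\{D_tP\ne Q\}\le Cr_t$.

If $\hat D_tP\ne D_tP$, then $\hat D_t(x)\ne D_t(x)$ for some $x$ with $P(x)>0$. Given the past, the probability that $X_t=x$ and $Z_t=Y_t$ is $P(x)(1-\rho)^m$. This event is a propagated error. Thus $\Pr\{\hat D_tP\ne D_tP\}\le Cg_t$, and so

$$
\Pr\{\hat D_tP\ne Q\}\le C(r_t+g_t).
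$$

The same holds for $P'$.

Let $\mathcal B_t=\{z_1^n:F_t(z_1^{t-1})P\ne Q\}$. No dictionary maps both $P$ and $P'$ to $Q$, so outside $\mathcal B_t$ we have $F_t(z_1^{t-1})P'\ne Q$. Therefore

$$
\Pr\nolimits_P\{Z_1^n\in\mathcal B_t\}+\Pr\nolimits_{P'}\{Z_1^n\notin\mathcal B_t\}\le C(r_t+g_t+r'_t+g'_t).
$$

The conditional distributions of the stored words are $D_tP$ and $D_tP'$. Lemma 4 therefore applies with $f=\Delta/\kappa$ and $\bar f=R/\kappa$. Summing over $t$ gives (2).

If $R\le(1-\gamma-\epsilon)\kappa\ln n$ along a subsequence, then (2) gives $G\ge n^{\gamma+\epsilon-o(1)}$ along it. This proves the last claim. $\blacksquare$

The proof is valid for any cost function on $\mathcal A$. This gives a converse to the tie analysis of [4].

**Corollary 6.** *Let $P$ have distinct probabilities, let $P'\ne P$ be a relabeling of it, and let $\rho\in(0,1/2)$. For any $m$, the direct shaping code satisfies $G_n(P)+G_n(P')\ge\alpha n$ for all large $n$.*

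*Proof.* Give the $k$th word of the output list cost $k$. With this cost, $P$ is rigid. The probability that the counts at time $t$ are not in the strict order of the source probabilities is at most $Ce^{-\alpha t}$. So $R$ is bounded, and (2) applies. $\blacksquare$

We can now say exactly when self-synchronization is possible at bounded cost.

**Theorem 7.** *Fix a non-uniform $P$ and $\rho\in(0,1/2)$. Consider the adaptive dictionary codes for which $G_n$ is bounded on every relabeling of $P$. The least order of growth of $\max_DR_n(DP)$ among them is $O(1)$ if $P$ is flexible, and $\Theta(\ln n)$ if $P$ is rigid.*

*Proof.* By Theorems 3 and 5, it remains to attain $O(\ln n)$ for rigid $P$.

Write $W_r$ for the channel with crossover probability $r$. For each relabeling $S$, consider the compact curve $\{SW_r:0\le r\le\rho\}$. These curves are disjoint. Indeed, if $SW_r=S'W_{r'}$ with $r\le r'$, then $S=S'W_{r''}$ for some $r''\in[0,1/2)$. If $r''>0$, then $W_{r''}$ strictly decreases the Euclidean norm of a non-uniform distribution. Relabelings have equal norms, so $r''=0$ and $S=S'$.

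Let epoch $j$ consist of $a$ uncoded words followed by $2^j$ coded words. For the coded words, find the curve nearest to the empirical distribution of the $aj$ uncoded words so far, and use a fixed optimal dictionary for that relabeling.

For a large enough constant $a$, the encoder and decoder both select the true curve except with probability $C4^{-j}$. The coded words then contribute $O(1)$ to $R_n$ and $G_n$. The uncoded words contribute $O(\ln n)$ to $R_n$ and nothing to $G_n$. $\blacksquare$

### C. Codes with Delay

By [4], direct shaping attains the minimum rate-1 cost exactly when the sorted source has the form $Q(y)\propto e^{-\lambda c(y)}$, $\lambda\ge0$. All such sources are rigid. For the non-uniform ones, the logarithmic bound also holds for block codes at low noise.

For a block code, $R_n$ is the expected total cost minus $nc^*$, and $G_n$ is defined as before.

**Theorem 8.** *Let $P\neq P'$ be relabelings of $Q(y)\propto e^{-\lambda c(y)}$, $\lambda>0$, at total variation distance $d$. Suppose $0<1-(1-\rho)^m<d/3$. For any bijective encoder on $\mathcal A^n$ and any decoder, with $R$ and $G$ as in Theorem 5,*

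$$
G\ge ne^{-C(R+1)}-C,
$$

*where $C$ depends only on $P$, $P'$ and $\rho$.*

*Proof.* A bijection preserves entropy, so the divergence of the distribution of $Y_1^n$ from $Q^n$ equals $\lambda R_n(P)$. By the chain rule, $\sum_t\mathbb E\,\mathrm{KL}(S_t\|Q)=\lambda R_n(P)$. The same holds for $P'$.

If $\|S-S'\|_1\le w$, take $V'=W$ and $V(z|y)=W(z|y)+(S'W-SW)(z)$. Bounding divergence by $\chi^2$-divergence gives $\Phi(S,S')\le\|S-S'\|_1^2/w$. Otherwise use $\Phi\le\ln(1/w)$. In both cases Pinsker's inequality yields

$$
\Phi(S,S')\le C\big(\mathrm{KL}(S\|Q)+\mathrm{KL}(S'\|Q)\big).
$$

By Lemma 4, the two error probabilities of any test between $P$ and $P'$ based on $Z_1^n$ sum to at least $e^{-C(R+1)}$.

Consider the test that chooses $P$ when the empirical distribution of $\hat X_1^n$ is at total variation distance less than $d/2$ from $P$. If it errs, then at least one of the following occurs:

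- the empirical distribution of the data is farther than $d/12$ from the true source;
- more than $dn/3$ words are misread;
- at least $dn/12$ errors are propagated.

The first two events have exponentially small probability. By Markov's inequality, the error probabilities sum to at most $12G/(dn)+Ce^{-\alpha n}$. Comparing the two bounds proves the theorem. $\blacksquare$

## V. Performance for Parsing Length One

Let $m=1$. Write bits as $\pm1$, with $+1$ the erased state. A dictionary is then multiplication by a sign. The source has mean $\theta\delta$, with *polarity* $\theta\in\{\pm1\}$ and *bias* $\delta\in(0,1]$. The optimal dictionary is $\theta$, and each use of $-\theta$ has excess cost $\delta$.

Put $\beta=1-2\rho$. For $s\ge0$, define

$$
g_s(x)=-\ln(\cosh s-x\sinh s),\qquad
\psi(\delta,\beta,s)=\frac{1+\delta}2g_s(\beta)+\frac{1-\delta}2g_s(-\beta).
$$

For $0<\beta<1$, the function $\psi$ is concave in $s$. Differentiation shows that its maximum is

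$$
\varphi(\delta,\beta)=\psi(\delta,\beta,s^*)>0,\qquad\text{where}\quad \sinh 2s^*=\frac{2\delta\beta}{1-\beta^2}.\tag{3}
$$

**Theorem 9.** *Let $m=1$. Fix $\rho_0\in(0,1/2)$ and $\gamma\in[0,1)$, and put $\beta_0=1-2\rho_0$.*

*(a) Suppose an adaptive dictionary code has $G_n\le n^{\gamma+o(1)}$ at crossover probability $\rho_0$ for both sources of bias $\delta$. Then the average of $R_n$ over these two sources is at least*

$$
\left(\frac{(1-\gamma)\,\delta}{2\varphi(\delta,\beta_0)}+o(1)\right)\ln n.\tag{4}
$$

*(b) There is an adaptive dictionary code, depending only on $\rho_0$ and $\gamma$, with the following property. For every $\delta\in(0,1]$ and each polarity, $R_n$ is at most (4), and $G_n=O(n^\gamma+\ln^2n)$ for every $\rho\le\rho_0$.*

*Proof.* For (a), let $S$ and $S'$ have means $\delta$ and $-\delta$. With $\rho=\rho_0$, define the tilted channel

$$
V(z|y)=W(z|y)\exp\big(-s^*z+g_{s^*}(\beta_0y)\big).
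$$

The mean of $SV$ is $\partial_s\psi(\delta,\beta_0,s^*)=0$. Hence $SV$ is uniform and $\mathrm{KL}(V\|W|S)=\varphi(\delta,\beta_0)$. Using the mirror image of $V$ for $S'$ gives $\Phi(S,S')\le\varphi(\delta,\beta_0)$. Thus $\kappa\ge\delta/\varphi(\delta,\beta_0)$, and Theorem 5 applies.

Part (b) is proved in Appendix B. $\blacksquare$

The code in (b) stores $O(\ln n)$ data bits with fixed dictionaries, and the decoder takes a majority vote over these *pilots*. The vote can fail because the noise is atypical or because the data are. The encoder sees the second kind of failure and overrides the vote with an *alarm*. An alarm is expensive, but it is rare enough to add only $O(1)$ to the expected cost.

**Example 3.** Let $\delta=0.1$, $\rho_0=0.01$ and $\gamma=0$. Then $\varphi\approx0.072$, and the optimal excess cost is about $0.70\ln n$. Without the alarm, the vote has error exponent $-\frac12\ln(1-\delta^2\beta_0^2)\approx0.0048$ per pilot, and the same reliability costs about $10.4\ln n$. $\square$

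## VI. Conclusion

We studied the cost of recovery from read errors for rate-1, zero-delay shaping codes with i.i.d. data and a binary symmetric read channel. For flexible sources, which include almost all sources when $m\ge2$, one code keeps both the total excess cost and the total number of propagated errors bounded at every noise level below $1/2$. For non-uniform rigid sources, the necessary excess cost is logarithmic, and for $m=1$ we found its exact coefficient.

The results are asymptotic. An epoch in Section III has on the order of $m2^m$ segments, and we have not optimized the constants or tested the code on a device. The exact coefficient for rigid sources with $m\ge2$ remains open.

## Appendix A: Proof of Lemma 4

We construct three probability laws on sequences of triples $(y_t,y'_t,z_t)$. Given a joint past, the distributions $S_t$ and $S'_t$ are determined. Choose $V_t,V'_t$ attaining $\Phi(S_t,S'_t)$, and put $\zeta=S_tV_t=S'_tV'_t$. Define backward channels

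$$
b(y|z)=\frac{S_t(y)V_t(z|y)}{\zeta(z)},\qquad b'(y'|z)=\frac{S'_t(y')V'_t(z|y')}{\zeta(z)}.
$$

Where $\zeta(z)=0$, set them equal to $S_t$ and $S'_t$. The three laws draw the next triple with probabilities

$$
\begin{aligned}
\mathbf M:&\quad \zeta(z)\,b(y|z)\,b'(y'|z),\\
\mathbf K:&\quad S_t(y)\,W(z|y)\,b'(y'|z),\\
\mathbf K':&\quad S'_t(y')\,W(z|y')\,b(y|z).
\end{aligned}
$$

Under $\mathbf K$, the sequence $z_1^n$ is distributed as $Z_1^n$. Under $\mathbf K'$, it is distributed as $Z_1'^n$. Under $\mathbf M$, the sequences $y_1^n$ and $y_1'^n$ each have their original distribution.

On the support of $\mathbf M$, we have $\mathbf M/\mathbf K=e^L$ and $\mathbf M/\mathbf K'=e^{L'}$, where

$$
L=\sum_t\ln\frac{V_t(z_t|y_t)}{W(z_t|y_t)},\qquad L'=\sum_t\ln\frac{V'_t(z_t|y'_t)}{W(z_t|y'_t)}.
$$

All expectations below are under $\mathbf M$. The $t$th term of $L$ has conditional mean

$$
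d_t=\mathrm{KL}(V_t\|W|S_t)\le f(S_t)+f(S'_t).
$$

There is a constant $C_0$ such that $x\ln^2x\le C_0(x\ln x-x+1)$ on $[0,1/w]$, because the ratio extends continuously to $x=0$ and $x=1$. Applying this with $x=V_t/W$ shows that the conditional second moment of the $t$th term is at most $C_0d_t$. Martingale differences are orthogonal, so

$$
\mathbb E\Big|L-\sum_td_t\Big|\le\sqrt{C_0\bar f}.
$$

The same holds for $L'$. Both sums of conditional means are at most $\sum_t(f(S_t)+f(S'_t))$. Therefore

$$
\mathbb E\max\{L,L',0\}\le a:=\bar f+2\sqrt{C_0\bar f}.
$$

By Markov's inequality, the event $\max\{L,L'\}\le a+1$ has $\mathbf M$-probability at least $1/(a+1)$. On this event, both $\mathbf K$ and $\mathbf K'$ are at least $e^{-a-1}\mathbf M$. Hence

$$
\mathbf K\{z_1^n\in\mathcal B\}+\mathbf K'\{z_1^n\notin\mathcal B\}\ge\frac{e^{-a-1}}{a+1}.
$$

The lemma follows from $\ln(a+1)\le\sqrt a$. $\blacksquare$

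## Appendix B: Proof of Theorem 9(b)

### A. Two Properties of the Exponent

Put $\Lambda(\delta)=(1-\gamma)\ln2/\varphi(\delta,\beta_0)$, with $\Lambda(0)=\infty$. The function $\varphi(\cdot,\beta_0)$ is a maximum of affine functions with slopes in $[0,\frac12\ln\frac{1+\beta_0}{1-\beta_0}]$. So $\Lambda$ is non-increasing, and it is Lipschitz on compact subsets of $(0,1]$.

Next, let $\beta_0\le\beta\le1$ and $\delta_*=\min\{1,\delta\beta/\beta_0\}$, so that $\delta_*\ge\delta$. Then

$$
\psi(\delta,\beta,s)\ge\psi(\delta_*,\beta_0,s)\qquad\text{for all }s\ge0.\tag{5}
$$

To see this, let $\ell$ be the affine function that agrees with $g_s$ at $\pm\beta$. Since $g_s$ is convex and non-decreasing, $\ell$ is non-decreasing and dominates $g_s$ on $[-\beta,\beta]$. Thus $\psi(\delta_*,\beta_0,s)\le\ell(\delta_*\beta_0)\le\ell(\delta\beta)=\psi(\delta,\beta,s)$.

### B. The Code

Epoch $j$ consists of the following fields, in order: a *pilot field* of $2j^2$ bits, two *alarm fields* $H_+$ and $H_-$ of $j^3$ bits each, and a *bulk field* of $2^{j^2}$ bits. Epoch 1 uses dictionary $+1$ throughout.

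For $j\ge2$, put $\epsilon_j=j^{-1/4}$. The rules below are functions of the preceding sequence $y$. The encoder applies them to the stored bits, and the decoder applies them to the read bits. The sign of zero is $+1$.

1. *Estimates.* Let $\hat\delta_j$ be the absolute value of the mean of $y$ over the bulk field of epoch $j-1$. Let $\hat\theta_j$ be the sign of the sum of the data bits to which that field decodes.

2. *Pilots.* Put $k_j=\min\{j^2,\lceil(1+2\epsilon_j)j\Lambda(\hat\delta_j)\rceil\}$. Let $e_t=+1,-1,+1,\ldots$ alternate along the pilot field. The first $2k_j$ bits use dictionary $e_t$, and the others use $\hat\theta_j$.

3. *Vote.* Put $\tilde\delta_j=\min\{1,\hat\delta_j/\beta_0\}$ and $h_{ij}=\min\{i^2,\lceil(1+\epsilon_j)i\Lambda(\tilde\delta_j)\rceil\}$. Let $v_j(y)$ be the sign of $\sum_te_ty_t$, summed over the first $2h_{ij}$ bits of the pilot field of each epoch $i$ with $\sqrt j<i\le j$.

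4. *Alarm.* Let $y^{(r)}$ denote the fixed sequence $y$ passed through a binary symmetric channel with crossover probability $r$. The alarm is *on* if
$$
\max_{0\le r\le\rho_0}\Pr\{v_j(y^{(r)})\ne\hat\theta_j(y)\}>\xi_j:=j^{-2}2^{-(1-\gamma)j^2}.
$$
Both alarm fields use $\hat\theta_j$, except that $H_{\hat\theta_j}$ uses $-\hat\theta_j$ when the alarm is on.

5. *Bulk.* If exactly one alarm field $H_u$ has a negative sum, the bulk field uses dictionary $u$. Otherwise it uses $v_j$.

Below, $\hat\theta_j$, $k_j$ and the state of the alarm refer to the encoder's values. If time $n$ lies in epoch $J$, then $2^{(J-1)^2}\le n$ for $J\ge2$, so $J^2\le(1+o(1))\log_2n$.

### C. Propagated Errors

A bulk field uses a single dictionary. Hence $\hat\delta_j(Y)$ and $\hat\theta_j$ are the absolute value and the sign of the mean of $2^{(j-1)^2}$ data bits. In particular, $\Pr\{\hat\theta_j\ne\theta\}=O(e^{-\alpha j^3})$.

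Suppose $\hat\theta_j=\theta$, and let $0\le\rho\le\rho_0$. Given the past, the read bits in the alarm fields are independent with mean $\delta\beta$, except that the mean is $-\delta\beta$ in $H_\theta$ when the alarm is on. Each of the two sums has the sign of its mean, except with probability $\exp(-\delta^2\beta_0^2j^3/2)$. When both signs are right, Rule 5 selects $\theta$ if the alarm is on, and $v_j(Z)$ if it is off.

By Rule 4, the probability that the alarm is off and $v_j(Z)\ne\hat\theta_j$ is at most $\xi_j$. For $\rho=0$ it is zero, because the conditional probability given $Y$ is 0 or 1 and $\xi_j<1$. The case $\rho=0$ describes the encoder. Therefore

$$
\begin{aligned}
\Pr\{\text{encoder's bulk dictionary}\ne\theta\}&=O(e^{-\alpha j^3}),\\
\Pr\{\text{decoder's bulk dictionary}\ne\theta\}&\le\xi_j+O(e^{-\alpha j^3}).
\end{aligned}\tag{6}
$$

At most $\min\{n,2^{j^2}\}$ bits of the $j$th bulk field precede time $n$, and $\min\{n,2^{j^2}\}\,\xi_j\le n^\gamma/j^2$. So the bulk fields contribute $O(n^\gamma)$ to $G_n$. All other fields together contain $O(J^4)=O(\ln^2n)$ bits. This proves the bound on $G_n$.

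### D. Probability of an Alarm

Call the data *regular for $j$* if the following hold for all $i$ with $\sqrt j<i\le j$:

- the mean of the data in bulk field $i-1$ is within $1/i$ of $\theta\delta$;
- $|\sum_t(\theta X_t-\delta)|\le j^{2/3}$ over every initial part of pilot field $i$ of length at most $(4\Lambda(\delta)+2)j$.

Regularity fails with probability $O(e^{-\alpha j^{1/3}})$. We show that, for large $j$, regular data do not raise the alarm.

Fix regular data and any $\rho\in[0,\rho_0]$. All estimates below are uniform in these choices. For large $j$, we have $\hat\theta_j=\theta$. Write $Z_t=Y_tN_t$, where the $N_t$ are independent signs of mean $\beta$.

The estimate $\hat\delta_j(Z)$ is within $2/j$ of $\delta\beta$, except with probability $2\exp(-2^{(j-1)^2}/(2j^2))$. Condition on a noise pattern in bulk field $j-1$ for which this holds. This fixes the decoder's numbers $h_{ij}$ and leaves the pilot noise independent. We have

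$$
\Lambda(\tilde\delta_j(Z))=\Lambda(\delta_*)(1+O(1/j)),\qquad \Lambda(\hat\delta_i(Y))=\Lambda(\delta)(1+O(1/i)).
$$

Also $\Lambda(\delta_*)\le\Lambda(\delta)$ and $\epsilon_j\le\epsilon_i$. For large $j$ it follows that the caps $i^2$ are inactive, that $h_{ij}\le k_i$, and that $2h_{ij}\le(4\Lambda(\delta)+2)j$.

Thus every bit in the vote was stored with dictionary $e_t$, so $e_tZ_t=X_tN_t$. The number of these bits is

$$
M\ge(j^2-\sqrt j)(1+\epsilon_j)\Lambda(\delta_*)(1-O(1/j)).
$$

Let $s$ be the maximizer in (3) for $(\delta_*,\beta_0)$. It is bounded in terms of $\beta_0$. Chernoff's bound gives

$$
\Pr\{v_j(Z)\ne\theta\}\le\prod_t\mathbb E\,e^{-s\theta X_tN_t}=\exp\Big(-\sum_tg_s(\beta\theta X_t)\Big).
$$

On $x=\pm1$, the function $g_s(\beta x)$ is affine with slope at most $s$. By regularity and (5),

$$
\begin{aligned}
\sum_tg_s(\beta\theta X_t)&\ge M\psi(\delta,\beta,s)-O(j^{5/3})\\
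&\ge M\varphi(\delta_*,\beta_0)-O(j^{5/3})\\
&\ge(1-\gamma)(j^2+j^{7/4})\ln2-O(j^{5/3}).
\end{aligned}
$$

For large $j$, the total probability of a wrong vote is therefore below $\xi_j$ for every $\rho\le\rho_0$. Hence the alarm is on with probability $O(e^{-\alpha j^{1/3}})$.

### E. Excess Cost

By (6), the bulk fields contribute $O(1)$ to $R_n$. The alarm fields and the remainders of the pilot fields use a wrong dictionary only if the alarm is on or $\hat\theta_j\ne\theta$. Their contribution is $\sum_jO(j^3e^{-\alpha j^{1/3}})=O(1)$.

Exactly $k_j$ of the $2k_j$ pilots in epoch $j$ use the wrong dictionary, and $\mathbb Ek_j\le(1+o(1))j\Lambda(\delta)$. Therefore

$$
R_n\le(1+o(1))\,\delta\Lambda(\delta)\frac{J^2}{2}\le\left(\frac{(1-\gamma)\delta}{2\varphi(\delta,\beta_0)}+o(1)\right)\ln n.\qquad\blacksquare
$$

## References

[1] A. Jagmohan, M. Franceschini, L. A. Lastras-Montaño, and J. Karidis, "Adaptive endurance coding for NAND Flash," in *Proc. IEEE GLOBECOM Workshops*, 2010, pp. 1841–1845.

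[2] Y. Liu, P. Huang, A. W. Bergman, and P. H. Siegel, "Rate-constrained shaping codes for structured sources," arXiv:2001.02748, 2020.

[3] E. Sharon et al., "Data shaping for improving endurance and reliability in sub-20nm NAND," Flash Memory Summit, Santa Clara, CA, 2014.

[4] Y. Liu and P. H. Siegel, "On the performance of direct shaping codes," arXiv:2007.05638, 2020.

[5] S. Lonardi, W. Szpankowski, and M. D. Ward, "Error resilient LZ'77 data compression: Algorithms, analysis, and experiments," *IEEE Trans. Inf. Theory*, vol. 53, no. 5, 2007.

[6] E. A. Haroutunian, "Lower bound for error probability in channels with feedback," *Probl. Peredachi Inf.*, vol. 13, no. 2, 1977.

[7] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, no. 3, 1986.

[8] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, no. 1, 1985.

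[9] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inf. Theory*, vol. 36, no. 5, 1990.

[10] H. Yamamoto and K. Itoh, "Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 25, no. 6, 1979.

[11] Y.-H. Kim, A. Lapidoth, and T. Weissman, "Error exponents for the Gaussian channel with active noisy feedback," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

[12] N. Weinberger and R. Zamir, "Exploration-exploitation tradeoff in universal lossy compression," arXiv:2506.20261, 2025.
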